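# The Sparse Fantope: An exact and optimal convex relaxation of sparse PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Fantope projection and selection (FPS) relaxes sparse principal subspace estimation to a semidefinite program. Its solution need not be a projection, and its error exceeds the minimax rate by a polynomial factor. We show that a convex relaxation can avoid both losses. We give a semidefinite program over a subset of the Fantope that attains the minimax rate in the sparsity, subspace dimension and eigenvalues of a general covariance matrix. Under a deterministic condition on the input, its solution is unique, is a sparse projection, and is the global optimum of $\ell_1$-constrained PCA (SCoTLASS), a problem that is NP-hard in general. No spiked model, incoherence condition or lower bound on the loadings is assumed. For a well-conditioned spectrum, order $s^2\log p$ observations suffice, which essentially matches the planted clique barrier. We also determine when FPS itself is exact. It tolerates entrywise noise of order $1/s$ for one component, but only of order $1/s^2$ for two.

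## 1 Introduction

Sparse principal components analysis (PCA) looks for a $d$-dimensional subspace that explains much of the variance of $p$ variables and depends on few of them. The direct approach maximizes explained variance under a constraint on the loadings, such as the $\ell_1$ constraint of SCoTLASS [3]. Global solutions of such problems have excellent statistical properties [2], but they are NP-hard to compute in the worst case [4, 5].

Vu, Cho, Lei and Rohe [1] proposed the convex alternative FPS, which maximizes an entrywise penalized objective over the convex hull of the rank-$d$ projections. Suppose the principal projection $\Pi$ of the population matrix has $s$ nonzero rows and eigengap $\delta=\lambda_d-\lambda_{d+1}$. Then FPS estimates $\Pi$ from $n$ observations with Frobenius error $O((\lambda_1/\delta)s\sqrt{\log p/n})$. This is larger than the minimax rate by roughly $\sqrt{\lambda_1/\lambda_{d+1}}\cdot\sqrt{s/d}$, and [1] suggested that the second factor is unavoidable. Their theory also leaves open whether the solution is a projection, or is sparse. In regression, the Lasso is at once convex, sparse and rate optimal. We ask whether PCA has such an estimator.

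We show that it does. One semidefinite program (SDP), without initialization, rounding or sample splitting, satisfies

$$
\|\widehat X-\Pi\|_F=O\left(\frac{\sqrt{\lambda_1\lambda_{d+1}}}{\delta}\sqrt{\frac{s(d+\log p)}{n}}\right),
$$

which is the minimax rate. Moreover, the relaxation is *exact*: $\widehat X$ is the global solution of the nonconvex problem. When $\lambda_1/\delta$ is bounded, both statements hold once $n\gtrsim s^2\log p$. This is the sample size at which the error bound of [1] falls below a small constant.

Our contributions are the following.

1. We introduce a convex subset of the Fantope that controls high-dimensional noise without shrinking sparse projections (Section 2).
2. We prove that the resulting SDP is exact for arbitrary input matrices with small entrywise error. If the permitted error is enlarged by a constant factor, the underlying nonconvex problem becomes NP-hard (Section 3.2).
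3. We show that the same SDP is minimax optimal, and we extend its guarantees to weak sparsity and to Kendall's tau (Section 3.3).
4. We find the exactness threshold of FPS, which changes order between $d=1$ and $d=2$ (Section 4).

Proofs are collected in Appendix A.

**Related work** For $d=1$, FPS is the DSPCA relaxation of [6]. Amini and Wainwright [7] raised the question of when its solution has rank one, and proved that it does for certain flat spikes with $s=O(\log p)$. Krauthgamer et al. [8] showed that this can fail for $s\gtrsim\sqrt n$. Lei and Vu [9] gave a primal-dual analysis of FPS under a limited correlation condition, which forces the solution onto the true support. Our solutions may leave that support, and we bound their size by adapting an argument for the Lasso [10].

Fast rates are already known for iterative and multistage procedures, in the spiked model [11] and beyond it [12, 13]; see also [14]. In particular, Wang et al. [13] refine FPS by a nonconvex iteration and obtain the optimal dependence on $(s,p,n)$. Existing convex estimators with fast rates either require the nonzero entries of $\Pi$ to be large [15] or use a norm that is itself intractable [16]. To our knowledge, no tractable convex program was known to be minimax optimal, or to be exact under only sparsity and spectral conditions. Reductions from planted clique indicate that about $s^2$ observations are needed by any efficient method [17, 18]. The constraint that we use strengthens the inequality $X\preceq k\operatorname{diag}(X)$ behind the spartrahedron of Cifuentes and Li [19], who study cardinality-constrained problems in a single vector.

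**Notation** We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\|A\|_F$ and $\|A\|_{op}$ for the Frobenius and operator norms. The $j$th row of $A$ is the vector $A_j$, and $\|\cdot\|$ is the Euclidean norm. As in [1], $\|A\|_{a,b}$ is the $\ell_b$ norm of the vector $(\|A_j\|_a)_j$, so $\|A\|_{2,0}$ counts nonzero rows. The matrix $|A|$ has entries $|A_{ij}|$, and $\operatorname{diag}(A)$ is the diagonal part of $A$. Submatrices $A_{TU}$ are padded with zeros when needed. Projections are orthogonal, and $P^\perp=I-P$. The Fantope is $\mathcal F^d=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=d\}$, where $1\le d<p$.

## 2 Sparse subspace estimation

For a positive integer $k$, define the **sparse Fantope**

$$
\mathcal F^d_k:=\{X\in\mathcal F^d:\ |X|\preceq k\operatorname{diag}(X)\}.
$$

Given a symmetric matrix $S$ and $\rho>0$, our estimator $\widehat X$ is any solution of

$$
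\text{maximize } f(X):=\langle S,X\rangle-\rho\|X\|_{2,1}\quad\text{subject to } X\in\mathcal F^d_k. \tag{1}
$$

**Lemma 2.1.** *The set $\mathcal F^d_k$ is convex and has a semidefinite representation of polynomial size. It contains every $X\in\mathcal F^d$ with at most $k$ nonzero rows. Every $X\in\mathcal F^d_k$ satisfies*

$$
\|X_{TT}\|_{1,1}\le k\operatorname{tr}X_{TT}\quad\text{for all } T\subseteq\{1,\dots,p\}. \tag{2}
$$

Two observations lead to (1). The first is that $\|VV^T\|_{2,1}=\|V\|_{2,1}$ when $V^TV=I_d$. Hence (1) is a relaxation of

$$
\text{maximize } \operatorname{tr}(V^TSV)-\rho\|V\|_{2,1}\quad\text{subject to } V^TV=I_d,\ \|V\|_{2,0}\le k. \tag{3}
$$

We also consider the constrained problem

$$
\text{maximize } \operatorname{tr}(V^TSV)\quad\text{subject to } V^TV=I_d,\ \|V\|_{2,1}\le t. \tag{4}
$$

This is SCoTLASS when $d=1$, and the $\ell_1$ row-sparse estimator of [2] in general.

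The second observation concerns the FPS program

$$
\text{maximize } g(X):=\langle S,X\rangle-\lambda\|X\|_{1,1}\quad\text{subject to } X\in\mathcal F^d. \tag{5}
$$

Its penalty must be large enough to suppress the noise among the irrelevant variables, and it then biases the relevant ones. For example, take the noiseless input $S=vv^T$, where the unit vector $v$ has $s$ positive entries, half of them twice as large as the others. For small $s\lambda$, FPS returns the leading projection of $vv^T-\lambda\mathbf 1\mathbf 1^T$ on the support of $v$. Its error has order $s\lambda$.

In (1), the constraint suppresses the noise instead. Property (2) holds on every principal submatrix, including the unknown block of irrelevant variables. The trace of that block is of second order in the estimation error, so the noise there can be absorbed by the eigengap.

## 3 Theory

We work with symmetric $p\times p$ matrices $S$ and $\Sigma$, and put $W:=S-\Sigma$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p$.

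**Assumption 1** (Identifiability). *$\delta:=\lambda_d-\lambda_{d+1}>0$.*

**Assumption 2** (Sparsity). *The projection $\Pi$ onto the leading $d$ eigenvectors of $\Sigma$ has its nonzero rows in a set $J$ with $|J|\le s$.*

Let $\kappa:=(\lambda_1-\lambda_p)/\delta\ge1$. It equals $1$ when $\Sigma=I+\theta\Pi$, however small $\theta$ is. Split the noise as $W=W_1+G+G^T+W_2$, where

$$
W_1:=\Pi W\Pi,\qquad G:=\Pi^\perp W\Pi,\qquad W_2:=\Pi^\perp W\Pi^\perp,
$$

and let $\omega:=\min(\|W\|_{\infty,\infty},\|W_2\|_{\infty,\infty})$.

**Assumption 3** (Noise and tuning). *$k\ge s$, and*

$$
\|W_1\|_{op}\le\frac{\delta}{100},\qquad k\omega\le\frac{\delta}{100},\qquad \sum_{j=1}^p\Big(\|G_j\|-\frac\rho4\Big)_+^2\le s\rho^2 .
$$

Only the block $G$ determines $\rho$, and through it the error.

### 3.1 Variational analysis on the sparse Fantope

For $X\in\mathcal F^d$ and a rank-$d$ projection $P$, define

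$$
\mathcal E(X):=\langle\Sigma,\Pi-X\rangle,\qquad \epsilon_P(X):=d-\langle P,X\rangle .
$$

The matrices $P-PXP$ and $P^\perp XP^\perp$ are positive semidefinite, and each has trace $\epsilon_P(X)$. Also $\|X-P\|_F^2\le2\epsilon_P(X)$, with equality if $X$ is a projection.

The first lemma extends an entrywise bound from one block to a whole matrix. It lets us use (2) after a sparse subspace has been projected out.

**Lemma 3.1** (Splitting). *For every $Y\succeq0$ and every index set $U$,*

$$
\|Y_{U^cU}\|_{1,1}^2\le|U|\operatorname{tr}(Y_{UU})\,\|Y_{U^cU^c}\|_{1,1}
\quad\text{and}\quad
\|Y\|_{1,1}\le2|U|\operatorname{tr}Y_{UU}+2\|Y_{U^cU^c}\|_{1,1}.
$$

Part (a) of the next lemma is the curvature inequality of [1].

**Lemma 3.2** (Curvature). *Under Assumption 1, let $X\in\mathcal F^d$ and let $P$ be a rank-$d$ projection.*

*(a) $\delta\,\epsilon_\Pi(X)\le\mathcal E(X)\le\kappa\delta\,\epsilon_\Pi(X)$.*

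*(b) For a unit vector $u$, we have $u^T\Sigma u\ge\lambda_d-\mathcal E(P)$ if $Pu=u$, and $u^T\Sigma u\le\lambda_{d+1}+\mathcal E(P)$ if $Pu=0$.*

*(c) $\|P^\perp\Sigma P\|_F^2\le\kappa\delta\,\mathcal E(P)$.*

### 3.2 Deterministic error and exactness

**Theorem 3.1** (Error bound). *Under Assumptions 1–3, every $X\in\mathcal F^d_k$ with $f(X)\ge f(\Pi)$, and in particular $\widehat X$, satisfies*

$$
\|X-\Pi\|_F\le\frac{8\sqrt s\,\rho}{\delta},\qquad \mathcal E(X)\le\frac{32s\rho^2}{\delta},\qquad \sum_{j\notin J}\|X_j\|\le\frac{56s\rho}{\delta}.
$$

The next theorem is our main result. Its constants have not been optimized.

**Theorem 3.2** (Exactness). *Suppose that Assumptions 1–3 hold, and that*

$$
k\ge1100\,\kappa s,\qquad \sqrt k\,\rho\le\delta/10. \tag{6}
$$

*(a) The solution of (1) is unique. It is a rank-$d$ projection $\widehat X=\widehat V\widehat V^T$ with fewer than $1100\,\kappa s$ nonzero rows.*

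*(b) $f(\widehat X)-f(X)\ge(\delta/4)\|\widehat X-X\|_F^2$ for all $X\in\mathcal F^d_k$.*

*(c) Up to the choice of orthonormal basis, $\widehat V$ is the unique global solution of (3), and of (4) with $t=\|\widehat V\|_{2,1}$.*

Part (b) converts accuracy in the value of the SDP into accuracy in its solution. By (a), the solution is the same for all values of $k$ that meet the hypotheses. Note that (4) has no cardinality constraint, so its competitors in (c) may be dense.

Entrywise control of the input, which is the setting of [1], is enough for both theorems.

**Corollary 3.1** (Arbitrary inputs). *Under Assumptions 1–2, let $w>0$ satisfy $w\ge\|W\|_{\infty,\infty}$, and let $s\le k\le\delta/(100w)$. Then Assumption 3 holds whenever $\rho\ge4\|W\Pi\|_{2,\infty}$, and in particular for $\rho=4\sqrt s\,w$. With the latter choice, Theorem 3.2 applies if $k\ge1100\,\kappa s$.*

So there is an exact relaxation whenever $\kappa s\|W\|_{\infty,\infty}/\delta$ is below an absolute constant. The bound on $k\omega$ cannot be relaxed by more than a constant factor, by the usual reduction from clique [4].

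**Proposition 3.1.** *If the hypothesis $k\omega\le\delta/100$ of Theorem 3.2 is replaced by $k\omega\le2\delta$, then approximating the value of (3) to within $\delta/(2k^2)$ is NP-hard, even for $d=1$.*

### 3.3 Statistical properties

**Sample covariance** Let $S$ be the sample covariance matrix of $n$ independent copies of a vector $Y$ with covariance $\Sigma$. Assume that $Y$ is sub-Gaussian, meaning that $\|\langle Y-\mathbb EY,u\rangle\|_{\psi_2}\le L\|\Sigma^{1/2}u\|$ for all $u$.

**Corollary 3.2.** *There is a constant $C$, depending only on $L$, with the following property. Suppose that Assumptions 1–2 hold, $\lambda_{d+1}>0$, $k\ge s$, and*

$$
\rho=C\sqrt{\frac{\lambda_1\lambda_{d+1}(d+\log p)}{n}},\qquad
n\ge C\,\frac{\lambda_{d+1}^2k^2\log p+\lambda_1^2(d+\log p)}{\delta^2}.
$$

*Then, with probability at least $1-p^{-2}$,*

$$
\|\widehat X-\Pi\|_F\le8C\,\frac{\sqrt{\lambda_1\lambda_{d+1}}}{\delta}\sqrt{\frac{s(d+\log p)}{n}}.
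$$

*If (6) also holds, then on the same event so do the conclusions of Theorem 3.2.*

For $2d\le s\le p^{1-c}$ with $c>0$ fixed, this matches the minimax lower bound of [2]. Both of the factors lost in [1] are recovered, and the error bound places no condition on $\kappa$.

Consider $\Sigma=I+\theta\Pi$ with $\theta\le1$. The relaxation is then optimal and exact once $n\gtrsim s^2\log p/\theta^2$. For $d=1$ and $p\gg s^2$, this is the conjectured computational threshold up to a logarithm [17, 18].

The same program handles weak sparsity, a case that [1] left open for FPS.

**Corollary 3.3** (Weak sparsity). *Suppose that Assumption 1 holds, $\lambda_1/\delta\le K$, and $\sum_j\|\Pi_j\|^q\le R$ for some $0<q<2$. Let $\eta=\sqrt{(d+\log p)/n}\le1$ and $s=\lceil R\eta^{-q}\rceil$. There are constants $C_0(L)$ and $C(L,K)$ such that, if $\rho=C_0\lambda_1\eta$, $k\ge Cs$ and $n\ge Ck^2\log p$, then the following holds with probability at least $1-p^{-2}$. The solution of (1) is unique, it is a rank-$d$ projection with at most $Cs$ nonzero rows, and*

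$$
\|\widehat X-\Pi\|_F^2\le CR\Big(\frac{d+\log p}{n}\Big)^{1-q/2}.
$$

**Kendall's tau** Suppose that $Y$ has continuous margins and is transelliptical, so that strictly increasing transformations of its coordinates have an elliptical law with correlation parameter $\Sigma$. Let $S_{ij}=\sin(\pi\hat\tau_{ij}/2)$, where $\hat\tau$ is the empirical Kendall's tau matrix. For this input, [1] proved a bound of order $s\sqrt{\log p/n}/\delta$.

**Corollary 3.4.** *There is an absolute constant $C$ with the following property. If Assumptions 1–2 hold, $k\ge s$, $n\ge Ck^2\log p/\delta^2$ and $\rho=C\sqrt{\lambda_1(d+\log p)/n}$, then with probability at least $1-p^{-2}$,*

$$
\|\widehat X-\Pi\|_F\le8C\,\frac{\sqrt{\lambda_1}}{\delta}\sqrt{\frac{s(d+\log p)}{n}}.
$$

*If (6) also holds, then on the same event so do the conclusions of Theorem 3.2.*

## 4 Exactness of FPS

We now return to the original program (5). Put $\bar s=s$ if $d=1$, and $\bar s=s^2$ if $d\ge2$.

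**Theorem 4.1** (Sufficient condition). *Under Assumptions 1–2, suppose that $\lambda>0$ and*

$$
2\|W\|_{\infty,\infty}\le\lambda\le\frac{\delta}{2500\,\kappa\bar s}.
$$

*Then (5) has a unique solution, which is a rank-$d$ projection with at most $200\,\kappa\bar s$ nonzero rows.*

For bounded $\kappa$ and this tuning, DSPCA therefore has a rank-one solution as soon as the error bound $4s\lambda/\delta$ of [1] is small. For two components the situation is different, and the exponent in $\bar s=s^2$ is sharp.

**Theorem 4.2** (Failure for two components). *There is an absolute constant $C$ such that, for infinitely many $s$, some pair $(S,\Sigma)$ satisfies Assumptions 1–2 with*

$$
d=2,\qquad\delta=1,\qquad\kappa=4,\qquad\lambda=2\|W\|_{\infty,\infty}\le C/s^2,
$$

*and no solution of (5) is a projection.*

On these inputs FPS is consistent but has a strictly positive relaxation gap. By Corollary 3.1, program (1) with suitable tuning is exact on the same inputs for large $s$.

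## 5 Discussion

For a well-conditioned spectrum and order $s^2\log p$ observations, sparse PCA has a convex formulation that loses nothing in either optimization or statistical rate.

Several questions remain. We have not shown that the factor $\kappa$ in the exactness theorems is necessary. The noise in Theorem 4.2 is chosen adversarially, and we do not know whether the same threshold holds for Gaussian samples. Unlike FPS, program (1) needs a parameter $k$, whose admissible range depends on unknown quantities. Finally, we report no experiments, and a fast first-order solver for (1) remains to be developed.

## A Appendix

### Proof of Lemma 2.1

The constraint $|X|\preceq k\operatorname{diag}(X)$ holds if and only if some symmetric $Y$ satisfies $Y_{ij}\ge|X_{ij}|$ for all $i,j$ and $Y\preceq k\operatorname{diag}(X)$. In one direction, take $Y=|X|$. In the other, use $x^T|X|x\le|x|^TY|x|$. This gives the representation, and hence convexity.

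If $X\succeq0$ has at most $k$ nonzero rows, then

$$
x^T|X|x\le\Big(\sum_i|x_i|\sqrt{X_{ii}}\Big)^2\le k\sum_ix_i^2X_{ii}.
$$

Testing the constraint on the indicator vector of $T$ gives (2). ∎

### Proof of Lemma 3.1

Write $Y=AA^T$, and let $A'$ and $A''$ consist of the rows of $A$ in $U$ and $U^c$. Let $M$ be the entrywise sign of $Y_{U^cU}$. Then

$$
\|Y_{U^cU}\|_{1,1}^2=\langle M^TA'',A'\rangle^2\le\langle MM^T,Y_{U^cU^c}\rangle\operatorname{tr}Y_{UU}.
$$

The entries of $MM^T$ are bounded by $|U|$, which proves the first claim. Since $\|Y_{UU}\|_{1,1}\le|U|\operatorname{tr}Y_{UU}$, the second follows from $2\sqrt{ab}\le a+b$. ∎

### Proof of Lemma 3.2

Write $\Sigma-\lambda_dI=\Sigma_+-\Sigma_-$, where

$$
0\preceq\Sigma_+\preceq(\lambda_1-\lambda_d)\Pi,\qquad \delta\Pi^\perp\preceq\Sigma_-\preceq(\lambda_d-\lambda_p)\Pi^\perp .
$$

Then $\mathcal E(X)=\langle\Sigma_+,I-X\rangle+\langle\Sigma_-,X\rangle$, which gives (a). For (b), apply Ky Fan's maximum principle to the projections $P-uu^T$ and $P+uu^T$. For (c), note that

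$$
\|P^\perp\Sigma P\|_F\le\|P^\perp\Sigma_+\|_F+\|\Sigma_-P\|_F
\le\sqrt{(\lambda_1-\lambda_d)\langle\Sigma_+,P^\perp\rangle}+\sqrt{(\lambda_d-\lambda_p)\langle\Sigma_-,P\rangle},
$$

and apply the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 3.1

By Assumption 3, truncating the rows of $G$ gives

$$
G=G'+G'',\qquad\|G'\|_{2,\infty}\le\rho/4,\qquad\|G''\|_F\le\sqrt s\,\rho. \tag{7}
$$

For every symmetric $Y$, we have $\langle W_2,Y\rangle=\langle W,\Pi^\perp Y\Pi^\perp\rangle=\langle W_2,\Pi^\perp Y\Pi^\perp\rangle$. Therefore

$$
|\langle W_2,Y\rangle|\le\omega\|\Pi^\perp Y\Pi^\perp\|_{1,1}. \tag{8}
$$

Put $\Delta=X-\Pi$ and $\epsilon=\epsilon_\Pi(X)$. The matrix $\Pi^\perp X\Pi^\perp$ agrees with $X$ on $J^c\times J^c$. Lemma 3.1 with $U=J$, together with (2) and $s\le k$, bounds its $(1,1)$-norm by $2k\epsilon$. Also $\langle W_1,\Delta\rangle=-\langle W_1,\Pi-\Pi X\Pi\rangle$. Thus

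$$
\langle W_1+W_2,\Delta\rangle\le(\|W_1\|_{op}+2k\omega)\epsilon\le0.03\,\mathcal E(X).
$$

By (7), $2\langle G,\Delta\rangle\le(\rho/2)\|\Delta\|_{2,1}+2\sqrt s\,\rho\|\Delta\|_F$. The hypothesis $f(X)\ge f(\Pi)$ gives

$$
\mathcal E(X)\le\langle W,\Delta\rangle+\rho\sum_{j\in J}\|\Delta_j\|-\rho\sum_{j\notin J}\|\Delta_j\|.
$$

Combining these inequalities, we obtain

$$
0.97\,\mathcal E(X)+\frac\rho2\sum_{j\notin J}\|X_j\|\le\frac72\sqrt s\,\rho\|\Delta\|_F.
$$

All three bounds follow, since $\|\Delta\|_F^2\le2\mathcal E(X)/\delta$. They apply to $\widehat X$ because $\Pi\in\mathcal F^d_k$. ∎

### Proof of Theorem 3.2

Let $V$ be a global solution of (3), which exists by compactness. Put $P=VV^T$ and $\Delta=P-\Pi$. Let $T$ be the set of nonzero rows of $P$, and let $U=T\cup J$, so that $|U|\le2k$. Theorem 3.1 applies to $P$, and (6) gives $\sqrt s\,\rho\le\delta/330$. We show that the cardinality constraint is slack at $P$, and then certify that $P$ solves (1).

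*Step 1: stationarity on $T$.* Suppose that $V^TD=0$ and that $D$ vanishes outside the rows $T$. The curve $(V+tD)(I+t^2D^TD)^{-1/2}$ is then feasible for (3). Define $Z$ by $Z_j=P_j/\|P_j\|$ for $j\in T$, and $Z_j=0$ otherwise. Differentiating at $t=0$ for all such $D$ shows that

$$
\text{the rows in } T \text{ of } P^\perp(2SP-\rho Z) \text{ vanish.} \tag{9}
$$

The matrix $PZ=\sum_{j\in T}P_jP_j^T/\|P_j\|$ is symmetric. Its terms with $j\in J$ sum to a matrix of Frobenius norm at most $\sqrt s$, because the rows of $Z$ have norm at most one. Theorem 3.1 bounds the other terms, so

$$
\|PZ\|_F\le\sqrt s+56s\rho/\delta\le2\sqrt s. \tag{10}
$$

*Step 2: the size of $T$.* The coordinate projection onto $U$ commutes with $P$ and with $\Pi$. Since $\|Z\|_F^2=|T|$, (9) and (10) give

$$
\rho\sqrt{|T|}\le2\rho\sqrt s+2\|P^\perp\Sigma P\|_F+2\|P^\perp W_{UU}P\|_F. \tag{11}
$$

By Lemma 3.2(c) and Theorem 3.1, $\|P^\perp\Sigma P\|_F\le\rho\sqrt{32\kappa s}$.

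The matrix $B=(W_1+W_2)_{UU}$ commutes with $\Pi$, and $\|B\|_{op}\le\max(\|W_1\|_{op},|U|\omega)\le\delta/50$. Hence

$$
\|P^\perp BP\|_F=\|P^\perp(B\Delta-\Delta B)\|_F\le0.32\sqrt s\,\rho .
$$

For symmetric $A$ we have $\|P^\perp AP\|_F\le\|A\|_F/\sqrt2$. Since $G_{UU}^2=0$, this and (7) give

$$
\|P^\perp(G_{UU}+G_{UU}^T)P\|_F\le\|G_{UU}\|_F\le\frac\rho4\big(\sqrt{|T|}+\sqrt s\big)+\sqrt s\,\rho .
$$

Substituting into (11) yields $\frac12\sqrt{|T|}\le16.5\sqrt{\kappa s}$. So $|T|\le1089\,\kappa s<k$.

*Step 3: a subgradient.* Because $|T|<k$, the curve in Step 1 is also feasible for $D=e_ja^T$, with any $j\notin T$ and $a\in\mathbb R^d$. Its one-sided derivative shows that $2\|(SP)_j\|\le\rho$. Redefine $Z_j=2(SP)_j/\rho$ for $j\notin T$. This does not change $PZ$, and now

$$
\|Z\|_{2,\infty}\le1,\qquad\langle Z,P\rangle=\|P\|_{2,1},\qquad Z=ZP,\qquad P^\perp(2SP-\rho Z)=0.
$$

Let $H=S-\frac\rho2(Z+Z^T)$. It follows that

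$$
P^\perp HP=0,\qquad PHP=PSP-\rho PZ,\qquad P^\perp HP^\perp=P^\perp SP^\perp .
$$

For $X\in\mathcal F^d$, put $Y^{(1)}=P-PXP$, $Y^{(2)}=P^\perp XP^\perp$ and $\epsilon=\epsilon_P(X)$. Using $\|X\|_{2,1}\ge\langle Z,X\rangle$, then Lemma 3.2(b) and (10), we get

$$
\begin{aligned}
f(P)-f(X)&\ge\langle H,P-X\rangle=\langle S-\rho PZ,Y^{(1)}\rangle-\langle S,Y^{(2)}\rangle\\
&\ge\big(\delta-2\mathcal E(P)-2\sqrt s\,\rho\big)\epsilon-|\langle W,Y^{(1)}\rangle|-|\langle W,Y^{(2)}\rangle|.
\end{aligned}\tag{12}
$$

The coefficient of $\epsilon$ is at least $0.99\,\delta$.

*Step 4: the remaining noise.* Suppose that

$$
\|X_{U^cU^c}\|_{1,1}\le2k\epsilon. \tag{13}
$$

Let $Y$ be $Y^{(1)}$ or $Y^{(2)}$. Both $Y$ and $\Pi^\perp Y\Pi^\perp$ are positive semidefinite with trace at most $\epsilon$, and their $U^c\times U^c$ block is $0$ or $X_{U^cU^c}$. By Lemma 3.1, both have $(1,1)$-norm at most $8k\epsilon$. The entries of $G'G'^T$ are bounded by $\rho^2/16$, so

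$$
\langle G',Y\rangle^2\le\langle G'G'^T,Y\rangle\operatorname{tr}Y\le k\rho^2\epsilon^2/2.
$$

Together with (7) and (8), this gives

$$
|\langle W,Y\rangle|\le\big(\|W_1\|_{op}+8k\omega+\sqrt{2k}\,\rho+2\sqrt s\,\rho\big)\epsilon\le0.24\,\delta\epsilon .
$$

By (12), every $X\in\mathcal F^d$ that satisfies (13) obeys

$$
f(P)-f(X)\ge\frac\delta2\epsilon\ge\frac\delta4\|P-X\|_F^2. \tag{14}
$$

*Step 5: conclusion.* If $X\in\mathcal F^d_k$, then (2) gives (13), because $\operatorname{tr}X_{U^cU^c}\le\operatorname{tr}Y^{(2)}=\epsilon$. This proves (a), (b) and the claim about (3).

Finally, let $X$ be a rank-$d$ projection with $\|X\|_{2,1}\le\|P\|_{2,1}$. Then

$$
\sum_{j\notin T}\|X_j\|\le\sum_{j\in T}\|X_j-P_j\|\le\sqrt{2k\epsilon}.
$$

A projection satisfies $|X_{ij}|\le\|X_i\|\|X_j\|$, so (13) holds. Thus $\langle S,P-X\rangle\ge f(P)-f(X)$, which by (14) is positive unless $X=P$. This proves the claim about (4). ∎

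### Proof of Corollary 3.1

We have $\|W_1\|_{op}\le\|W_{JJ}\|_{op}\le sw$ and $\omega\le w$. The rows of $G$ outside $J$ equal those of $W\Pi$. The rows in $J$ are obtained by applying a projection to the corresponding block of $W\Pi$, so their squared norms sum to at most $s\|W\Pi\|_{2,\infty}^2$. This verifies Assumption 3.

Next, $\|W\Pi\|_{2,\infty}\le\sqrt s\,w$. If $\rho=4\sqrt s\,w$, then $\sqrt k\,\rho\le4kw\le\delta/25$. ∎

### Proof of Proposition 3.1

Let $A$ be the adjacency matrix of a graph, and let $k\ge1100$. Take $\Sigma=1\oplus0$, $W=0\oplus(2/k)A$ and $\rho=k^{-3}$. Then $d=s=\delta=\kappa=1$ and $W_1=G=0$, so the modified hypotheses hold.

If the graph has a $k$-clique, the value of (3) is at least $2-2/k-k^{-5/2}$. Otherwise, every $k\times k$ principal submatrix $B$ of $A$ has trace zero and satisfies

$$
\lambda_1(B)^2\le\frac{k-1}{k}\|B\|_F^2\le(k-1)^2-\frac{2(k-1)}k\le\Big(k-1-\frac1k\Big)^2.
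$$

The value is then at most $2-2/k-2k^{-2}$. The two cases differ by more than $k^{-2}$. ∎

### Proof of Corollary 3.2

For fixed $u,v$ and $1\le t\le n$, Bernstein's inequality and the sub-Gaussian bound for the sample mean give

$$
\mathbb P\Big(|u^T(S-\Sigma)v|>C'\|\Sigma^{1/2}u\|\,\|\Sigma^{1/2}v\|\sqrt{t/n}\Big)\le6e^{-t}, \tag{15}
$$

where $C'$ depends only on $L$. Apply this to pairs drawn from the vectors $\Pi^\perp e_j$ and from a $1/4$-net, of size at most $9^d$, of the unit sphere in the range of $\Pi$. Note that $\|\Sigma^{1/2}\Pi^\perp e_j\|^2\le\lambda_{d+1}$. By a union bound, with probability at least $1-p^{-2}$,

$$
\|W_1\|_{op}\lesssim\lambda_1\sqrt{\frac{d+\log p}n},\qquad
\omega\lesssim\lambda_{d+1}\sqrt{\frac{\log p}n},\qquad
\|G\|_{2,\infty}\lesssim\sqrt{\frac{\lambda_1\lambda_{d+1}(d+\log p)}n}.
$$

The required values of $t$ are at most $n$, because $\lambda_1\ge\delta$. For large $C$, Assumption 3 follows. ∎

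### Proof of Corollary 3.3

Since $d\le R\le s\le k$, we have $k\eta^2\le3/C$. Write $\Pi=VV^T$, and form $V_0$ by setting to zero the rows of $V$ of norm at most $\eta$. Then $V_0$ has at most $s$ nonzero rows, and

$$
\|V-V_0\|_F^2\le R\eta^{2-q}\le s\eta^2<1.
$$

The projection $\Pi_0$ onto the range of $V_0$ therefore has rank $d$, and $\epsilon_\Pi(\Pi_0)=\|\Pi_0^\perp V\|_F^2\le s\eta^2$. By Lemma 3.2,

$$
\mathcal E(\Pi_0)\le\lambda_1s\eta^2\le\delta/4,\qquad\|\Pi_0^\perp\Sigma\Pi_0\|_F^2\le\lambda_1^2s\eta^2 .
$$

So $\Sigma_0=\Pi_0\Sigma\Pi_0+\Pi_0^\perp\Sigma\Pi_0^\perp$ has principal projection $\Pi_0$, gap at least $\delta/2$, and a value of $\kappa$ at most $2K$.

Relative to $\Pi_0$, the diagonal blocks of $S-\Sigma_0$ equal those of $S-\Sigma$. The off-diagonal block is $\Pi_0^\perp(S-\Sigma)\Pi_0+\Pi_0^\perp\Sigma\Pi_0$. Apply (15) as before, bounding every variance by $\lambda_1$. For large $C_0$, the first term has rows of norm at most $\rho/4$, and the second has Frobenius norm at most $\sqrt s\,\rho$. For large $C$, Assumption 3 and (6) then hold for $(S,\Sigma_0)$. Apply Theorems 3.1 and 3.2, and use $\|\Pi_0-\Pi\|_F^2\le2s\eta^2$ and $s\le2R\eta^{-q}$. ∎

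### Proof of Corollary 3.4

Let $\tau=\mathbb E\hat\tau$. For independent copies $Y,Y'$, the vector $\xi=\operatorname{sign}(Y-Y')$ has the law of $\operatorname{sign}(N)$ with $N\sim\mathcal N(0,\Sigma)$, and $\Sigma_{ij}=\sin(\pi\tau_{ij}/2)$ [20].

We use the following inequality of [21]. If $\Sigma$ has unit diagonal and $\Sigma\preceq rI$, then $\mathbb E\prod_i\phi_i(N_i)\le\prod_i(\mathbb E\phi_i(N_i)^r)^{1/r}$ for nonnegative $\phi_i$. With $r=\lambda_1$, it gives $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\lambda_1\|a\|^2/2}$.

Fix $j$ and a unit vector $u$ in the range of $\Pi$, and put $a_i=\frac\pi2\cos(\pi\tau_{ji}/2)u_i$. By Taylor's theorem,

$$
(Wu)_j=\sum_ia_i(\hat\tau_{ji}-\tau_{ji})+O\big(\sqrt s\,\|\hat\tau-\tau\|_{\infty,\infty}^2\big).
$$

The sum is a centered U-statistic with kernel $\xi_j\langle a,\xi\rangle$, whose $\psi_2$-norm is $O(\sqrt{\lambda_1})$. Hoeffding's representation as an average of means of $\lfloor n/2\rfloor$ independent terms shows that the sum has $\psi_2$-norm $O(\sqrt{\lambda_1/n})$. Similarly, each $\hat\tau_{ji}-\tau_{ji}$ has $\psi_2$-norm $O(n^{-1/2})$. Take a union bound over the indices and over a net of vectors $u$. With probability at least $1-p^{-2}$,

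$$
\|W\|_{\infty,\infty}\lesssim\sqrt{\frac{\log p}n},\qquad
\|W\Pi\|_{2,\infty}\lesssim\sqrt{\frac{\lambda_1(d+\log p)}n}+\frac{\sqrt s\log p}n.
$$

We have $\delta\le\lambda_1\le\operatorname{tr}\Sigma_{JJ}\le s$, so $n\lambda_1\ge s\log p$, and the last term is dominated by the preceding one. Corollary 3.1 now gives Assumption 3. ∎

### Proof of Theorem 4.1

Let $m=\lceil200\,\kappa\bar s\rceil$, so that $m\lambda\le\delta/12$. Let $P$ maximize $g$ over the matrices in $\mathcal F^d$ whose nonzero rows, together with $J$, form a set of size at most $m$. Denote this set for $P$ by $U$, and put $\Delta=P-\Pi$.

For every $U'\supseteq U$ with $|U'|\le m$, the matrix $P$ solves (5) restricted to $U'$. Hence there is a symmetric subgradient $Z$ of $\|\cdot\|_{1,1}$ at $P$ such that $P$ maximizes $\langle\Sigma+E,\cdot\rangle$ over the Fantope on $U'$, where $E=W-\lambda Z$. We have $\|E_{U'U'}\|_{op}\le\frac32m\lambda\le\delta/8$. By interlacing and Weyl's inequality, $P$ is the principal rank-$d$ projection of $(\Sigma+E)_{U'U'}$. In particular, it commutes with this matrix.

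*The size of $U$.* From $g(P)\ge g(\Pi)$ we get

$$
\mathcal E(P)\le\tfrac32\lambda\|\Delta_{JJ}\|_{1,1},\qquad\text{and hence}\qquad\mathcal E(P)\le\tfrac92s^2\lambda^2/\delta. \tag{16}
$$

Take $U'=U$ and $j\in U\setminus J$. The identity $(P^\perp(\Sigma+E)P)_{jj}=0$ gives

$$
\frac\lambda2\|P_j\|_1\le-(EP)_{jj}=(P^\perp\Sigma P)_{jj}-(PEP)_{jj}\le\|(P^\perp\Sigma P)_j\|\,\|P_j\|+\frac\delta8\|P_j\|^2.
$$

Let $r\ge1$ be the smallest value of $\|P_j\|_1/\|P_j\|$ over the nonzero rows. Divide by $\|P_j\|$, take the $\ell_2$ norm over $j\in U\setminus J$, and apply Lemma 3.2. This yields

$$
|U\setminus J|\le\frac{6\kappa\delta\,\mathcal E(P)}{\lambda^2r^2}.
$$

By (16), the right side is at most $27\kappa s^2$.

If $d=1$, write $P=uu^T$ and $\Pi=vv^T$ with $\langle u,v\rangle\ge0$. Then $r=\|u\|_1$ and $\|u-v\|\le\|\Delta\|_F$, so

$$
\|\Delta_{JJ}\|_{1,1}\le2r\sqrt s\,\|\Delta\|_F+s\|\Delta\|_F^2.
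$$

The last term contributes at most $\mathcal E(P)/4$ to the first inequality in (16). It follows that $\mathcal E(P)\le32s\lambda^2r^2/\delta$, and so $|U\setminus J|\le192\,\kappa s$. In both cases, $|U|\le193\,\kappa\bar s<m$.

*Global optimality.* For each $j\notin U$, the choice $U'=U\cup\{j\}$ gives a row $z_j\in[-1,1]^U$ with $(S_{jU}-\lambda z_j)P_{UU}=0$. Form a symmetric $Z$ from these rows, from the subgradient for $U'=U$, and from zeros on $U^c\times U^c$. Then $H=S-\lambda Z$ commutes with $P$.

For $X\in\mathcal F^d$, define $Y^{(1)},Y^{(2)}$ and $\epsilon$ as in (12), and let $b=\|X_{U^cU^c}\|_{1,1}$. By Lemma 3.2(b) and the first part of Lemma 3.1,

$$
\begin{aligned}
g(P)-g(X)&\ge\langle H,Y^{(1)}\rangle-\langle H,Y^{(2)}\rangle+\lambda b\\
&\ge\Big(\delta-2\mathcal E(P)-\frac\delta4\Big)\epsilon-3\lambda\sqrt{m\epsilon b}+\frac\lambda2b\\
&\ge\Big(\frac{3\delta}4-2\mathcal E(P)-\frac92m\lambda\Big)\epsilon\ \ge\ \frac\delta4\epsilon .
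\end{aligned}
$$

So $P$ is the unique solution of (5). ∎

### Proof of Theorem 4.2

The example makes the bias of FPS activate a block of order $s^2$ irrelevant variables. On that block we place the gap between the independence number and the Lovász number of the pentagon [23].

*Step 1: the pentagon.* Let $A_5$ be the adjacency matrix of the 5-cycle. Put $M=I+A_5$, $\varphi=(\sqrt5-1)/2$ and $\alpha=1+1/(2\sqrt5)$, and define $\psi(R)=\|R\|_{1,1}+\frac12\langle M,R\rangle$. The matrix

$$
R^*=\frac{I+\varphi(\mathbf 1\mathbf 1^T-M)}{5\sqrt5}
$$

is positive semidefinite and entrywise nonnegative. Its row sums are $1/5$, and $\psi(R^*)=\alpha$. We claim that there is $\gamma>0$ such that

$$
\psi(R)\ge(\alpha+\gamma)\mathbf 1^TR\mathbf 1\quad\text{for all } R\succeq0 \text{ of rank at most } 2. \tag{17}
$$

By homogeneity and compactness, it suffices to show that $\psi(R)>\alpha\mathbf 1^TR\mathbf 1$ for each such $R\ne0$. Let $\nu$ be the sum of the absolute values of the negative entries of $R$. Since $I+\varphi A_5-\mathbf 1\mathbf 1^T/\sqrt5\succeq0$,

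$$
\psi(R)-\alpha\mathbf 1^TR\mathbf 1\ge2\nu+\tfrac{1-\varphi}2\langle A_5,R\rangle\ge\nu .
$$

This settles the case $\nu>0$. If $\nu=0$, then $R$ is the Gram matrix of planar vectors that lie in a quadrant, so $R=xx^T+yy^T$ with $x,y\ge0$. The Motzkin–Straus theorem [22] gives $x^TMx\ge(\mathbf 1^Tx)^2/2$ for $x\ge0$. Hence $\psi(R)\ge\frac54\mathbf 1^TR\mathbf 1$. As $5/4>\alpha$, the claim follows.

*Step 2: the input.* Let $r=250N$ and $m=25N^2$ for an integer $N\to\infty$, so that $\sqrt m=r/50$. The coordinates consist of an index $1$, two sets $A_1,A_2$ of size $r$, and a set $F$ of size $m$ divided into five equal classes. Let $a_1,a_2,h$ be the indicators of $A_1,A_2,F$, scaled to unit length. Put

$$
v=\frac{3a_1+4a_2}5,\qquad w=\frac{4a_1-3a_2}5,\qquad q_\pm=\frac{e_1\pm v}{\sqrt2},
$$

$$
\Sigma=3q_+q_+^T+2q_-q_-^T+wh^T+hw^T.
$$

Then $\Pi=e_1e_1^T+vv^T$, $J=\{1\}\cup A_1\cup A_2$, $s=2r+1$, $\delta=1$ and $\kappa=4$.

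Set $\ell=13/\gamma$ and $\lambda=\ell/m$. Let $W$ vanish outside $F\times F$, and let $W_{FF}=-\frac\lambda2M\otimes\mathbf 1\mathbf 1^T$. Then $\lambda=2\|W\|_{\infty,\infty}=O(s^{-2})$. Adding a multiple of $I$ would make $S$ and $\Sigma$ positive definite without changing the solutions.

Suppose that a projection $P$ solves (5). By Theorem 3.1 of [1], $\|P-\Pi\|_F\le4s\lambda=o(1)$. Consider the group generated by the permutations within $A_1$, within $A_2$ and within each class, together with the cyclic shift of the classes. It preserves $S$, so the average $\bar X$ of $P$ over this group is also a solution.

*Step 3: $P_{FF}\ne0$.* Suppose otherwise, so that $\bar X$ is supported on $J$. Choose a symmetric subgradient $Z$ such that $\bar X$ maximizes $\langle H,\cdot\rangle$ on $\mathcal F^2$, where $H=S-\lambda Z$. Then $\bar X$ commutes with $H$. Since $\|\lambda Z_{JJ}\|_{op}\le s\lambda=o(1)$, it is the principal projection of $\Sigma_{JJ}-\lambda Z_{JJ}$.

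The range of $\bar X$ is invariant under the group, and it contains no nonzero vector orthogonal to the range of $\Pi$. It therefore consists of vectors fixed by the group. So $\bar X$ is constant on each block $A_i\times A_j$, with value $a_i^T\bar Xa_j/r>0$. Hence $Z_{JJ}$ differs from $r(a_1+a_2)(a_1+a_2)^T$ only in its first row and column, by $O(\sqrt r)$ in operator norm.

Since $\Sigma_{JJ}w=0$, first-order perturbation of the spectral projection gives

$$
w^T\bar Xe_1=-\frac\lambda{\sqrt2}\Big(\frac{w^TZq_+}3+\frac{w^TZq_-}2\Big)+O(s^2\lambda^2)=\Big(\frac7{300}+o(1)\Big)r\lambda .
$$

On the other hand, $h^TH\bar X=h^T\bar XH=0$, and $\|\bar Xe_1\|_1\le1+4s^{3/2}\lambda$. Thus

$$
w^T\bar Xe_1=\lambda h^TZ\bar Xe_1\le\lambda\sqrt m\,\|\bar Xe_1\|_1\le\Big(\frac1{50}+o(1)\Big)r\lambda .
$$

These two estimates conflict for large $N$.

*Step 4: improving the solution.* By Lagrange duality, there is a number $\theta$ such that $\bar X$ maximizes $g(X)-\theta\operatorname{tr}X$ over $0\preceq X\preceq I$. We have $g(\bar X)\le\langle\Sigma,\bar X\rangle\le5$, so comparison with $X=0$ gives $\theta\le5/2$. For the unit vector $x$ proportional to $w+h/\ell$,

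$$
g(\Pi+xx^T)\ge5+\frac{2/\ell-3/(2\ell)}{1+\ell^{-2}}-o(1)>5.
$$

Comparison with $\Pi+xx^T$ therefore gives $\theta>0$.

The block $X_{FF}$ contributes $-\lambda\Psi(X_{FF})$ to $g(X)$, where $\Psi(B)=\|B\|_{1,1}+\frac12\langle M\otimes\mathbf 1\mathbf 1^T,B\rangle$. Averaging preserves the linear terms and cannot increase the $(1,1)$-norm on $F\times F$ or on its complement. Since $g(\bar X)=g(P)$, it follows that $\Psi(\bar X_{FF})=\Psi(P_{FF})$.

Put $\beta=\mathbf 1^TP_{FF}\mathbf 1$. The $5\times5$ matrix of block sums of $P_{FF}$ is positive semidefinite of rank at most two. By (17) and Step 3,

$$
\Psi(\bar X_{FF})\ge(\alpha+\gamma)\beta\qquad\text{and}\qquad\Psi(\bar X_{FF})\ge\tfrac12\|P_{FF}\|_{1,1}>0. \tag{18}
$$

Let $\mathcal V$ be the space of vectors supported on $F$ with sum zero. The subgroup that moves only $F$ is transitive on $F$, so $\bar X$ is block diagonal with respect to $\mathcal V$ and $\mathcal V^\perp$. Replace its block on $\mathcal V$ by

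$$
Y^*=\frac{25\beta}{m^2}\Big(R^*-\frac{\mathbf 1\mathbf 1^T}{25}\Big)\otimes\mathbf 1\mathbf 1^T\succeq0,
$$

and call the result $X^*$. We have $\operatorname{tr}Y^*\le5\beta/m=5h^TPh=o(1)$, so $0\preceq X^*\preceq I$. Only entries in $F\times F$ have changed, and $X^*_{FF}=(25\beta/m^2)R^*\otimes\mathbf 1\mathbf 1^T$. Thus $\Psi(X^*_{FF})=\alpha\beta$, and the Lagrangian increases by at least

$$
\frac{\ell}{m}\big(\Psi(\bar X_{FF})-\alpha\beta\big)-\frac{25\beta}{2m}.
$$

By (18) and $\ell\gamma=13$, this is positive whether $\beta=0$ or $\beta>0$. That contradicts the optimality of $\bar X$. ∎
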